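\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dt}{\widetilde{D}}

\begin{document}

\title{Two-User Fading Interference Channels\\ Can Be Inseparable to Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-user single-antenna ergodic fading Gaussian interference channels (IFCs) with finitely many states, known at all nodes, are studied. For every $L\geq2$, an open set of uniformly weak $L$-state IFCs is found, at low power, on which coding over at most $L-1$ states at a time falls short of the sum-capacity, whatever the codebooks and power allocation. It follows that no formula that maximizes a function of a fixed number of fading averages gives the sum-capacity of all uniformly weak IFCs. This excludes every fixed multi-letter extension of the Han-Kobayashi scheme, even with non-Gaussian inputs. The sum-capacity is also shown to depend on the channel phases. Finally, joint coding is shown to improve on separable coding by a factor of at most $4/3$ on uniformly weak IFCs, at every power, and this constant cannot be lowered.
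\end{abstract}

\section{Introduction}

The capacity of the non-fading two-user Gaussian interference channel (IFC) is known to within one bit \cite{ETW} by means of the Han-Kobayashi (HK) scheme \cite{HK,CMGE}. For two-sided weak interference, the exact sum-capacity is known in the noisy regime \cite{SKC,MK,AV}, which Tan and Jafar have recently enlarged \cite{TJ}. The HK scheme is not always optimal. Its two-letter extension does better on some discrete channels \cite{NXY}, and non-Gaussian inputs can outperform Gaussian ones on a Gaussian IFC \cite{Wyd}. These results leave open whether a richer formula of the same kind gives the capacity.

Fading raises the further question of \textit{separability}: can the fading states, or sub-channels, be coded one at a time? Conditions under which they can are given in \cite{CC,SCKP,SSEP}, and two-user channels on which they cannot appear in \cite{SSEP,MTU}. With three or more users, interference alignment across states gives large gains \cite{CJ,NGJV}, and vector-space alignment can require unboundedly many states \cite{LO}. With two users each receiver has only one interferer, and the gains in \cite{SSEP,MTU} come from averaging the HK rate constraints over the states.

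Sankar, Erkip, and Poor \cite{SEP} formulate this averaging as a general coding scheme. It uses independent Gaussian signals in the sub-channels, and its sum-rate is a max-min expression in seven fading averages. The scheme is optimal for the ergodic very strong, uniformly strong, and uniformly mixed sub-classes. For the two-sided \textit{uniformly weak} (UW) sub-class, \cite{SEP} argues that joint coding is needed in general and leaves the sum-capacity open. We ask how many states must be coded together, whether any general formula of this type is tight, and how much joint coding can gain.

In this paper, we answer these three questions for UW IFCs with finitely many states. For every $L$ we construct a low-power $L$-state IFC on which all $L$ states must be coded together. An inner bound built from a fixed number of fading averages can always be attained by coding over a bounded number of states at a time. Every such bound is therefore loose on some UW IFC, whatever its auxiliary variables and input distributions. On the same channels, changing the sign of one cross gain in one state changes the sum-capacity. These gaps are small, of second order in the power. The overall gain of joint over separable coding can be much larger, and we show that its supremum over UW IFCs is exactly $4/3$.

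Our scheme correlates Gaussian inputs across states. By contrast, correlating Gaussian inputs across time does not enlarge the HK region of a real non-fading IFC \cite{NN}. We borrow the ideas of asymmetric complex signaling from \cite{CJW} and of exploiting a relative delay between links from \cite{GTY,SH}. The main difficulty is the converse, which must cover arbitrary codes on channels with a state outside the regimes of \cite{SKC,MK,AV,TJ}. It draws on the use of transportation inequalities in \cite{PW} and of Hermite expansions in \cite{AZ}. Like \cite{TJ}, it interpolates between Gaussian observations.

Section \ref{Sec_II} gives the model and definitions. Section \ref{Sec_III} presents the construction and the main theorem, and Section \ref{Sec_IV} proves the outer bound used there. Section \ref{Sec_V} establishes the factor $4/3$, and Section \ref{Sec_VI} lists what remains open.

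\section{Channel Model}\label{Sec_II}

In each channel use the complex inputs and outputs are related by
\begin{equation}
Y_1=H_{1,1}X_1+H_{1,2}X_2+Z_1,\qquad Y_2=H_{2,1}X_1+H_{2,2}X_2+Z_2,
\end{equation}
where the noises are circularly symmetric Gaussian with unit variance, independent over time. The matrix $\mathbf{H}$ follows a stationary ergodic process with finitely many values and marginal law $\pi$. Its current value is known at all nodes. User $k$ has average power at most $\overline{P}_k$, and we write $\underline{P}=(\overline{P}_1,\overline{P}_2)$. The sum-capacity, in nats, is $C(\pi,\underline{P})$. The IFC is UW if $|H_{2,1}|<|H_{1,1}|$ and $|H_{1,2}|<|H_{2,2}|$ in every state.

A codeword can be divided into one segment per state, with the next symbol of a segment sent whenever its state occurs. Thus any code for parallel sub-channels used in the proportions $\pi$ can be run causally.

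Suppose the channel uses are divided into groups, each of which involves at most $\ell$ states and carries its own messages. The best sum-rate is then
\begin{equation}\label{Cl}
C_\ell(\pi,\underline{P})=\sup\sum_g w_g\,C(\pi^g,\underline{P}^g).
\end{equation}
The supremum is over finite probability vectors $w$, laws $\pi^g$ with at most $\ell$ states each, and powers $\underline{P}^g$, subject to $\sum_g w_g\pi^g=\pi$ and $\sum_g w_g\underline{P}^g\leq\underline{P}$. A state may be shared among many groups, and the code within a group is unrestricted. Separable coding corresponds to $C_1$. We call the least $\ell$ with $C_\ell=C$ the \textit{order of inseparability}.

We next define the class of formulas that we consider. An \textit{$(r,M)$-formula} consists of a function $f:\mathbb{R}^M\to\mathbb{R}$ and, for every $r$-tuple $\mathbf{h}$ of fading matrices, a set $\mathcal{A}(\mathbf{h})\subseteq\mathbb{R}^M\times\mathbb{R}_+^2$. A point $(v,p)\in\mathcal{A}(\mathbf{h})$ lists the $M$ information terms and the two powers that result from one choice of signaling on $\mathbf{h}$. The value of the formula is
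\begin{equation}\label{formula}
R(\pi,\underline{P})=\sup f\Big(\sum_i\lambda_iv_i\Big).
\end{equation}
The supremum is over finite probability vectors $\lambda$, tuples $\mathbf{h}_i$, and points $(v_i,p_i)\in\mathcal{A}(\mathbf{h}_i)$ such that $\sum_i\lambda_ip_i\leq\underline{P}$ and the $\lambda$-average of the empirical laws of the $\mathbf{h}_i$ is $\pi$. The formula is an \textit{inner bound} if $R\leq C$ for all finite-state UW IFCs. Nothing else is assumed about $f$ or $\mathcal{A}$.

The case $r=1$ covers the maximization of any expression in $M$ mutual informations conditioned on the state and a time-sharing variable, with any auxiliary variables. The $r$-letter HK bound with arbitrary inputs, and with arbitrary grouping of the states into $r$-tuples, is an $(r,7)$ inner bound \cite{CMGE}. For $r=1$ it contains the scheme of \cite{SEP}.

In Sections \ref{Sec_III} and \ref{Sec_IV} we identify $\mathbb{C}^n$ with $\mathbb{R}^{2n}$ and scale by $\sqrt2$. Each real coordinate then has unit noise variance, and power is measured per real coordinate. For matrices, $\ip{K}{Q}=\tr(K^TQ)$, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\psi(t)=t-\log(1+t)$.

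\section{Order of Inseparability}\label{Sec_III}

Fix $L\geq2$ and let $m=L-1$ and $d=2m$. Let $\nu\in(0,1/6)$ be a small absolute constant, chosen below, and put
\begin{equation}
\rho=\nu^4,\quad x=\sqrt{1-\rho},\quad y=1+\nu^3,\quad \alpha=\frac{xy-1}{1+y^2},\quad\kappa=(xy-1)\alpha .
\end{equation}
Then $xy>1$ and $0<\kappa<x^2$. For $j\geq1$ define
\begin{equation}
\theta_j=\frac{1-1/j}{x^2}+\frac1j,\qquad \gamma_j=\frac{\kappa}{4-2\kappa\theta_j},
\end{equation}
and let $\gamma_0=0$. The sequence $\gamma_j$ is strictly increasing.

The channel has states $s=0,\dots,m$ and a small parameter $\epsilon>0$. State $0$ has probability $1/(d+1)$, and each other state has probability $2/(d+1)$. With $\jmath=\sqrt{-1}$ and $\phi_s=(2s-1)\pi/d$, let
\[
(h_0,x_0,z_0)=(\sqrt{1-\epsilon},\,y,\,0),\qquad (h_s,x_s,z_s)=(1,\,x,\,\sqrt\rho\,e^{\jmath\phi_s}),\quad s\geq1.
\]
The fading matrix in state $s$ is
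\begin{equation}\label{states}
h_s\begin{bmatrix}1&b_s\\a_s&1\end{bmatrix},\qquad b_s=\sqrt{1-\nu^2}\,x_s-\nu z_s,\qquad \overline{a}_s=\nu x_s+\sqrt{1-\nu^2}\,z_s ,
\end{equation}
where $\overline{a}_s$ is the conjugate of $a_s$. We have $0<|a_s|<2\nu$ and $0<|b_s|^2\leq(\sqrt{1-\nu^2}+\nu^3)^2<1-\nu^2/2$. The IFC is therefore two-sided and UW.

The achievable scheme is as follows. One use of each of the states $1,\dots,m$ provides the space $\mathbb{C}^m=\mathbb{R}^d$. The numbers $e^{\pm\jmath\phi_s}$ are the $d$ roots of $z^d=-1$, so the vectors $\mathbf{e}_i=m^{-1/2}(e^{\jmath i\phi_s})_{s=1}^m$, $0\leq i<d$, form a real orthonormal basis. Let
\begin{equation}
\mu=\frac1{1-\kappa\theta_d/2},\qquad f_i=\frac\mu2\Big(1-\frac{\kappa i}{x^2d}\Big)>0,\quad 0\leq i<d,
\end{equation}
and read the index of $f$ modulo $d$. Along $\mathbf{e}_i$, users 1 and 2 send independent Gaussian symbols of variances $\epsilon f_{-i}$ and $\epsilon f_i$, respectively. In one real coordinate of state $0$, each user repeats its $\mathbf{e}_0$ symbol, user 1 with the factor $\sqrt\alpha/h_0$ and user 2 with the factor $-\sqrt\alpha/h_0$. Two such blocks use state $0$ once and every other state twice. Both receivers treat interference as noise. We take both power constraints equal to the power of this scheme,
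\begin{equation}\label{power}
P=\frac{\epsilon}{d+1}\Big(\sum_{i=0}^{d-1}f_i+\frac{\alpha f_0}{1-\epsilon}\Big).
\end{equation}

The converse rests on the following bound, whose constants do not depend on the block length. It is proved in Section \ref{Sec_IV}.

\begin{proposition}\label{P1}
There are absolute constants $c_0,c_1>0$ with the following property. Let $A,B$ be real $N\times N$ matrices with
\[
\|A\|_{\rm op}\leq\sigma,\qquad\|B\|_{\rm op}^2\leq1-\zeta,\qquad 0<\zeta\leq\tfrac12,\qquad 0<\sigma^{5/2}\leq c_0\zeta .
\]
Let $X_1,X_2\in\mathbb{R}^N$ be independent and finitely supported, with covariances $K_1,K_2$. Let $Y_1=X_1+BX_2+Z_1$ and $Y_2=X_2+AX_1+Z_2$, with standard Gaussian noises. Define
\begin{align*}
\Lambda&=\tr(K_1+K_2)-2I(X_1;Y_1)-2I(X_2;Y_2),\\
\Psi(Q_1,Q_2)&=\tfrac12\|Q_1\|^2+\tfrac12\|Q_2\|^2+\ip{Q_1}{BQ_2B^T}+\ip{Q_2}{AQ_1A^T}.
\end{align*}
For $0<\eta\leq1$, obtain $Q_k$ from $K_k$ by replacing each eigenvalue $t$ with $\min(t,\eta)$. Then
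\begin{equation}\label{P1eq}
\eta\sum_k\tr(K_k-Q_k)\leq4\Lambda,\qquad \Psi(Q_1,Q_2)\leq(1+c_1\eta/\zeta)\Lambda .
\end{equation}
\end{proposition}

For the channel (\ref{states}) we take $\sigma=2\nu$ and $\zeta=\nu^2/2$. We fix $\nu$ so that $\sigma^{5/2}/\zeta=2^{7/2}\sqrt\nu\leq c_0$.

\begin{theorem}\label{T2}
For every $L\geq2$ and all sufficiently small $\epsilon$, the $L$-state UW IFC given by (\ref{states}) and (\ref{power}) has the following properties. The implied constants may depend on $L$.

\textit{(a)} Its sum-capacity is
\begin{equation}\label{Ta}
C=2(1-\epsilon)P+\frac{m+\gamma_{2m}}{2m+1}\,\epsilon^2+O(\epsilon^{5/2}).
\end{equation}

\textit{(b)} For $1\leq\ell<L$,
\begin{equation}\label{Tb}
C_\ell\leq2(1-\epsilon)P+\frac{m+\gamma_{2\ell-2}}{2m+1}\,\epsilon^2+O(\epsilon^{5/2}).
\end{equation}
Its order of inseparability is therefore $L$. The order remains $L$ under all sufficiently small changes of the gains, state probabilities, and powers.

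\textit{(c)} Every $(r,M)$ inner bound with $r(M+3)<L$ is strictly smaller than $C$ on this channel. Hence no $(r,M)$-formula equals the sum-capacity of all finite-state UW IFCs.

\textit{(d)} Changing the sign of $H_{2,1}$ in state $0$ strictly reduces the sum-capacity.
\end{theorem}

\begin{remark}
State $0$ lets the users cancel some interference along $\mathbf{e}_0$, which rewards a peak of power in that direction. In the other states, user 1 in direction $i$ conflicts with user 2 in directions $i$ and $i-1$. The two opposed staircases $f_{-i}$ and $f_i$ spread the second conflict evenly around a cycle of length $d$. A longer cycle makes the peak cheaper, but requires more distinct phases.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T2}]
We reduce the converse to a quadratic optimization, bound its value in terms of the number of states present, and check that the scheme meets the bound.

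\textit{Reduction}: Consider any law $\pi'$ on the states (\ref{states}), any powers $P'_1,P'_2$, and a code of length $n$. Condition on the state sequence and let $N=2n$. Absorb the factors $h_s$ into the inputs. The channel then has the form in Proposition \ref{P1}, with $A$ and $B$ multiplying by $a_s$ and $b_s$.

Let $\Theta$ be the projection onto the $N_1$ real coordinates in states $s\geq1$, and let $N_0=N-N_1$. The energy of user $k$, multiplied by $1-\epsilon$, is at least $\tr K_k-\epsilon\ip{\Theta}{K_k}$. By Fano's inequality, $N[R_1+R_2-(1-\epsilon)(P_1'+P_2')]$ is at most $o(N)$ plus the average over state sequences of
\[
\epsilon\ip{\Theta}{K_1+K_2}-\Lambda .
\]
Take $\eta=\sqrt\epsilon$ and $\lambda=(1-8\sqrt\epsilon)/(1+c_1\sqrt\epsilon/\zeta)>0$. By (\ref{P1eq}), the last expression is at most
\begin{equation}\label{red}
\epsilon\ip{\Theta}{Q_1+Q_2}-\lambda\Psi(Q_1,Q_2)=\frac{\epsilon^2}{\lambda}\,\mathcal{L}(\Sigma_1,\Sigma_2),
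\end{equation}
where $\Sigma_k=\lambda Q_k/\epsilon\succeq0$ and $\mathcal{L}(\Sigma_1,\Sigma_2)=\ip{\Theta}{\Sigma_1+\Sigma_2}-\Psi(\Sigma_1,\Sigma_2)$.

\textit{The quadratic optimization}: List the coordinates of state $0$ last and write
\[
\Sigma_k=\begin{bmatrix}F_k&E_k\\E_k^T&G_k\end{bmatrix},\qquad F=F_1+F_2 .
\]
Let $U$ be the orthogonal matrix of order $N_1$ that multiplies by $e^{\jmath\phi_s}$ in state $s$. By (\ref{states}), the pair $(B,A^T)$ is a real rotation of the pair $B'=\operatorname{diag}(xI,yI)$, $A'=\operatorname{diag}(\sqrt\rho\,U,0)$. The two cross terms of $\Psi$ therefore add up to $\ip{\Sigma_1}{B'\Sigma_2B'+A'\Sigma_2A'^T}$. Expanding and using $x^2+\rho=1$ gives
\begin{align}
\mathcal{L}={}&\frac{N_1}2-\frac{x^2}2\|F-I\|^2-\frac\rho2\|F_1+UF_2U^T-I\|^2\nonumber\\
&-\|E_1+E_2\|^2-\tfrac12\|G_1-G_2\|^2-2(xy-1)\ip{E_1}{E_2}-(1+y^2)\ip{G_1}{G_2}.\label{expand}
\end{align}

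Let $\Pi$ be the orthogonal projection onto the range of $E_1$. Its rank is at most $N_0$. Put $T=\operatorname{diag}(\alpha\Pi,I)$ and $S=\Pi F\Pi$. Multiplying the inequality $\ip{\Sigma_1}{T\Sigma_2T}\geq0$ by $1+y^2$ shows that the second line of (\ref{expand}) is at most
\[
\kappa\ip{\Pi F_1\Pi}{\Pi F_2\Pi}\leq\tfrac\kappa4\|S\|^2 .
\]

Suppose that $U$ has $j\geq1$ distinct complex eigenvalues, with eigenprojections $\Pi_1,\dots,\Pi_j$. The map $\mathcal{P}S=\sum_i\Pi_iS\Pi_i$ is the orthogonal projection onto the matrices that commute with $U$. It sends $F_1+UF_2U^T-I$ to $\mathcal{P}(F-I)$. Hence
\begin{equation}\label{LS}
\mathcal{L}\leq\frac{N_1}2-\frac\Omega2+\frac\kappa4\|S\|^2,\qquad
\Omega=x^2\|(1-\mathcal{P})(F-I)\|^2+\|\mathcal{P}(F-I)\|^2 .
\end{equation}
The matrix $\mathcal{P}S$ is an average of $j$ unitary conjugates of $S$, one of which is $S$ itself. Since $S\succeq0$, this gives the pinching inequality $S\preceq j\,\mathcal{P}S$ \cite{Hay}. Thus $\|\mathcal{P}S\|^2=\ip{S}{\mathcal{P}S}\geq\|S\|^2/j$, and
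\[
x^{-2}\|(1-\mathcal{P})S\|^2+\|\mathcal{P}S\|^2\leq\theta_j\|S\|^2 .
\]
By the Cauchy-Schwarz inequality,
\[
\|S\|^2=\tr S+\ip{S}{F-I}\leq\big(\sqrt{N_0}+\sqrt{\theta_j\Omega}\big)\|S\| .
\]
With $w=\kappa\theta_j/2\in(0,1)$, it follows that $\|S\|^2\leq N_0/(1-w)+\theta_j\Omega/w$. Substituting in (\ref{LS}) cancels $\Omega$ and leaves
\begin{equation}\label{Lbound}
\mathcal{L}\leq N_1/2+\gamma_jN_0 .
\end{equation}
If $N_1=0$, then $\mathcal{L}\leq0$, so (\ref{Lbound}) also holds for $j=0$.

Each state $s\geq1$ contributes two eigenvalues to $U$. If $\pi'$ gives positive probability to at most $i$ of these states, we conclude that
\begin{equation}\label{affine}
C(\pi',\underline{P}')\leq(1-\epsilon)(P_1'+P_2')+\frac{\epsilon^2}\lambda\Big[\frac{1-\pi'_0}2+\pi_0'\gamma_{2i}\Big].
\end{equation}
Here $\lambda=1-O(\sqrt\epsilon)$ depends on neither $\pi'$ nor $\underline{P}'$.

\textit{Sum-capacity}: The upper bound in (\ref{Ta}) is (\ref{affine}) with $\pi'=\pi$. For the lower bound, let $\epsilon\Sigma_k$ be the covariances of one block of the scheme, with $h_s$ absorbed. Then $N_1=d$ and $N_0=1$. Expanding the Gaussian log-determinants shows that the scheme has sum-rate
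\[
2(1-\epsilon)P+\epsilon^2\mathcal{L}(\Sigma_1,\Sigma_2)/(d+1)+O(\epsilon^3).
\]
We have $E_1=-E_2=\sqrt\alpha(\mu/2)\mathbf{e}_0$ and $G_1=G_2=\alpha\mu/2$. The second line of (\ref{expand}) therefore equals $\kappa\mu^2/4$.

The matrix $U$ shifts the basis $(\mathbf{e}_i)$ cyclically, up to one sign. So $F_1+UF_2U^T$ is diagonal with entries $f_{-i}+f_{i-1}$. These do not depend on $i$, so this matrix is fixed by $\mathcal{P}$ and the first line of (\ref{expand}) equals $d/2-\Omega/2$. With $t=\kappa\mu/2$ and $\Pi=\mathbf{e}_0\mathbf{e}_0^T$, the identity $\mu=1+t\theta_d$ gives
\[
F-I=\frac t{x^2}\Big(\Pi-\frac Id\Big)+\frac td\,I .
\]
Since $\mathcal{P}\Pi=I/d$, we get $\Omega=t^2\theta_d$. Hence
\[
\mathcal{L}=\frac d2+\frac{\kappa\mu^2}4\Big(1-\frac{\kappa\theta_d}2\Big)=\frac d2+\gamma_d,
\]
which proves (a).

\textit{Groups of $\ell$ states}: A group in (\ref{Cl}) either omits state $0$ or contains at most $\ell-1$ other states. In both cases (\ref{affine}) holds with $\gamma_{2\ell-2}$. The right side is affine in $(\pi',\underline{P}')$, so averaging over the groups gives (\ref{Tb}). As $\gamma_{2m-2}<\gamma_{2m}$, for small $\epsilon$ the rate of the scheme strictly exceeds this upper bound on $C_{L-1}$.

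Fix such an $\epsilon$ and perturb the channel. The hypotheses of Proposition \ref{P1} persist. For user $k$, the matrix $\Theta$ is replaced by a diagonal matrix with entries $(1-(1-\epsilon)|H_{k,k}|^{-2})/\epsilon$. These entries stay below $2$, so (\ref{red}) holds with the same $\lambda$. If $\Theta$, $A$, and $B$ change by at most $\xi\leq1$ in operator norm, then $\mathcal{L}$ changes by $O(\xi)(N+\|\Sigma_1\|^2+\|\Sigma_2\|^2)$. Because $\Psi\geq\frac12\sum_k\|\Sigma_k\|^2$, only matrices with $\|\Sigma_k\|^2=O(N)$ can make $\mathcal{L}$ positive. Thus (\ref{Lbound}) changes by $O(\xi N)$, uniformly over the groups. The scheme can still be run after slightly reducing its power and leaving a small fraction of the uses idle, and its rate changes continuously. The gap therefore persists, which proves (b).

\textit{Finite formulas}: Take any $\lambda_i,\mathbf{h}_i,v_i,p_i$ feasible in (\ref{formula}), and let $(v,p)=\sum_i\lambda_i(v_i,p_i)$. The probability vectors $\lambda'$ with $\sum_i\lambda_i'(v_i,p_i)=(v,p)$ form a polytope defined by $M+3$ equations. Each vertex $\lambda^g$ has at most $M+3$ nonzero entries. Write $\lambda_i=\sum_gw_g\lambda_i^g$ as a convex combination of vertices, and let $\pi^g$ be the fading law induced by $\lambda^g$. Then $\sum_gw_g\pi^g=\pi$, and each $\pi^g$ has at most $r(M+3)$ states. For an inner bound,
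\[
f(v)\leq R(\pi^g,\underline{P})\leq C(\pi^g,\underline{P})\quad\text{for every }g.
\]
Averaging gives $R\leq C_{r(M+3)}\leq C_{L-1}<C$, which proves (c).

\textit{Phases}: Replacing $a_0$ by $-a_0$ changes only the terms of $\Psi$ that involve $E_1$ and $E_2$. They become $\|E_1\|^2+\|E_2\|^2+2\ip{E_1}{T'E_2}$, where $T'$ multiplies state $s$ by $b_0b_s-a_0\overline{a}_s$. Now
\[
|b_0b_s-a_0\overline{a}_s|=y\big|(1-2\nu^2)x-2\nu\sqrt{1-\nu^2}\,z_s\big|\leq(1+\nu^3)(1-2\nu^2+2\nu^3)<1 .
\]
These terms thus have a nonnegative sum, as do the terms in $G_1$ and $G_2$. Hence $\mathcal{L}$ is at most the first line of (\ref{expand}), and so at most $N_1/2$. By (\ref{red}), the new sum-capacity is at most the right side of (\ref{Ta}) with $\gamma_{2m}$ replaced by $0$. This proves (d).
\end{proof}

\section{Outer Bound}\label{Sec_IV}

We now prove Proposition \ref{P1}. Non-Gaussian inputs may reduce the harm done by interference, but they also cost rate on the direct links. We show that the cost is at least as large as the benefit, up to $O(\eta\Lambda/\zeta)$. In this section $O(\cdot)$ and $\lesssim$ hide only absolute constants, and $Z$ is an independent standard Gaussian vector. We take $c_0\leq1$ small enough that $\sigma\leq1/32$.

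We use three known facts.
\begin{enumerate}
\item[(F1)] Let $\xi=\Gamma X+W$ with $\Gamma\succ0$ and independent $W\sim\mathcal{N}(0,\Gamma)$. The gradient of $2I(X;\xi)$ in $\Gamma$ is $\E\operatorname{Cov}(X|\xi)$ \cite{GSV,PV}. We call $\Gamma$ the SNR matrix. An observation $TX+Z$ has SNR matrix $T^TT$, and the SNR matrices of observations with independent noises add.
\item[(F2)] Let $\xi_s=sV+W_s$, where $V$ is bounded and $W$ is an independent Brownian motion. Put $u(s)=\E[V|\xi_s]$ and $\Phi(s)=\operatorname{Cov}(V|\xi_s)$. Then $\beta_s=\xi_s-\int_0^su$ is a Brownian motion, $du=\Phi\,d\beta$, and the Jacobian of $u(s)$ in $\xi_s$ is $\Phi(s)$. These are the filtering equations that underlie stochastic localization \cite{Eld}.
\item[(F3)] The quadratic Wasserstein distance satisfies $\mathcal{W}_2^2(\cdot,\mathcal{N}(0,S))\leq2\|S\|_{\rm op}\,\mathrm{KL}(\cdot\|\mathcal{N}(0,S))$ \cite{Tal}.
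\end{enumerate}

\begin{proof}[Proof of Proposition \ref{P1}]
We may assume that the inputs have zero mean.

\textit{Gaussian reference}: For zero-mean $V$, let $D(V)=2\,\mathrm{KL}(V+Z\|Z)=\E|V|^2-2I(V;V+Z)$. Then
\begin{equation}\label{Lam}
\Lambda=D(X_1+BX_2)-D(BX_2)+D(X_2+AX_1)-D(AX_1).
\end{equation}
Removing the interference and applying the maximum entropy bound give
\[
\Lambda\geq D(X_1)+D(X_2)\geq\tr\psi(K_1)+\tr\psi(K_2).
\]
Since $t\min(t,1)\leq4\psi(t)$, we obtain
\begin{equation}\label{apriori}
\sum_k\big[\|Q_k\|^2+\eta\tr(K_k-Q_k)\big]=\sum_k\ip{Q_k}{K_k}\leq4\Lambda .
\end{equation}
This proves the first claim. For the second we may assume $\Lambda>0$.

Let $X_k^G\sim\mathcal{N}(0,Q_k)$ be independent of each other and of the inputs. For $V=T_1X_1+T_2X_2$ with $\|T_k\|_{\rm op}\leq1$, put $V^G=T_1X_1^G+T_2X_2^G$. Let $K_V$ and $Q_V$ be the covariances of $V$ and $V^G$, and define
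\[
\Dt(V)=2\,\mathrm{KL}(V+Z\|V^G+Z),\qquad q(V)=\ip{Q_V}{K_V}-\tfrac12\|Q_V\|^2 .
\]
We have $Q_V\preceq K_V$ and $Q_V\preceq2\eta I$, and (\ref{apriori}) gives $\ip{Q_V}{K_V}\leq8\Lambda$. Direct computation gives
\[
D(V)-\Dt(V)=\tr\psi(Q_V)+\ip{Q_V(I+Q_V)^{-1}}{K_V-Q_V},
\]
and therefore
\begin{equation}\label{ref}
D(V)=\Dt(V)+q(V)+O(\eta\Lambda).
\end{equation}
By data processing, neither $D$ nor $\Dt$ increases when $V$ is multiplied by a contraction.

Substitute (\ref{ref}) in (\ref{Lam}). Since $K_k\succeq Q_k$, the four $q$ terms add up to at least $\Psi(Q_1,Q_2)$. With $\delta=\eta\Lambda/\zeta$, it remains to prove that
\begin{equation}\label{goal}
\Xi:=\Dt(X_1+BX_2)-\Dt(BX_2)+\Dt(X_2+AX_1)-\Dt(AX_1)\geq-O(\delta).
\end{equation}

\textit{Single-user estimates}: Let $V$ be $X_1$, $X_2$, or $\sqrt2AX_1$, so that $D(V)\leq\Lambda$. In the notation of (F2), set
\[
J_V(s)=\int_0^s\E\|\Phi(t)-Q_V\|^2dt=\E|u(s)-Q_V\beta_s|^2,\qquad\Delta_V(s)=\int_0^sJ_V(t)\,dt .
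\]
The function $J_V$ is nondecreasing. By (F1), $D(\sqrt sV)=\int_0^s\E|u|^2$, and the integrand is nondecreasing. Hence
\begin{equation}\label{ubound}
\E|u(s)|^2\leq\Lambda/(1-s),\qquad s<1.
\end{equation}
The It\^o isometry and the identity $\E\Phi=K_V-\operatorname{Cov}u$ give
\[
\E|u(s)|^2=J_V(s)+2s\,q(V)-2\int_0^s\ip{Q_V}{\operatorname{Cov}u(t)}\,dt .
\]
For $s\leq1$ the last integral lies between $0$ and $2\eta D(V)$. Integrating and using (\ref{ref}), we get
\begin{equation}\label{Delta}
\Dt(\sqrt sV)=\Delta_V(s)+O(\eta\Lambda),\qquad s\leq1.
\end{equation}
Also $\beta_s-W_s=\int_0^s(V-u)$, and $\E|Q_V(V-u)|^2\leq\tr(Q_V^2K_V)\lesssim\eta\Lambda$. Thus
\begin{equation}\label{lin}
\E|u(s)-Q_VW_s|^2\lesssim J_V(s)+\delta,\qquad s\leq1.
\end{equation}
For $V=X_k$ we use the subscript $k$ and write $M_k(s)=\E\Phi_k(s)$.

\textit{The cost of non-Gaussian inputs}: On the interval $\mathcal{I}=[1-\zeta/2,\,1-\zeta/4]$ define
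\[
g(s)=\Dt(X_1+BX_2)+\Delta_2(s)-\Delta_2(1-\zeta)+\delta,\qquad g_0=g(1-\zeta/2)\geq\delta .
\]
We claim that
\begin{equation}\label{cost}
J_1(\tfrac14)+J_2(\tfrac14)\lesssim g_0/\zeta,\qquad\|M_1(s)-Q_1\|^2\lesssim g_0\quad\text{for }\tfrac1{16}\leq s\leq\tfrac14 .
\end{equation}
Monotonicity gives $\Delta_2(1-\zeta)\leq J_2(1-\zeta)\leq2g_0/\zeta$, which bounds $J_2(\frac14)$. Data processing and (\ref{Delta}) give
\begin{equation}\label{BX}
\Dt(BX_2)\leq\Delta_2(1-\zeta)+O(\eta\Lambda)\lesssim g_0/\zeta.
\end{equation}

Adding the same independent vector to both arguments does not increase $\mathcal{W}_2$. The triangle inequality through $X_1+BX_2+Z$, together with (F3), therefore gives
\[
\mathcal{W}_2^2(X_1+BX_2^G+Z,\ X_1^G+BX_2^G+Z)\leq6\big[\Dt(BX_2)+\Dt(X_1+BX_2)\big]\lesssim g_0/\zeta .
\]
Add Gaussian noise of covariance $I-BQ_2B^T$ to both arguments. Then apply $2\,\mathrm{KL}(V+Z\|V'+Z)\leq\mathcal{W}_2^2(V,V')$, which follows from convexity of divergence. The result is $\Dt(X_1/\sqrt3)\lesssim g_0/\zeta$. By (\ref{Delta}), $J_1(\frac14)\leq12\Delta_1(\frac13)\lesssim g_0/\zeta$.

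For the last part of (\ref{cost}), put $E=K_1-Q_1$. The linear estimation bound gives
\[
M_1(s)\preceq K_1(I+sK_1)^{-1}\preceq Q_1+E(I+sE)^{-1}.
\]
So the squares of the positive eigenvalues of $M_1-Q_1$ sum to $O(\tr\psi(E/3))$. The covariance of $Y_1$ exceeds its reference covariance by at least $E$, and the reference covariance is at most $3I$. The maximum entropy bound thus gives $\tr\psi(E/3)\leq\Dt(X_1+BX_2)\leq g_0$. On the other side, $M_1-Q_1$ dominates both $-\eta I$ and $-\operatorname{Cov}u_1$. The squares of its negative eigenvalues therefore sum to at most $\eta\E|u_1|^2\lesssim\eta\Lambda\leq g_0$. This proves (\ref{cost}).

\textit{Coupling the inputs}: For $s_1,s_2\geq1/16$ and $0\leq\tau\leq1$, observe $X=(X_1,X_2)$ through $\xi=\Gamma X+W$ as in (F1), with
\[
\Gamma=\begin{bmatrix}s_1I&\tau A^T\\\tau A&s_2I\end{bmatrix}\succ0,\qquad\chi(s_1,s_2,\tau)=2I(X_1;X_2|\xi).
\]
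From now on $W_k$ and $\xi_k$ denote the blocks of $W$ and $\xi$. For $j\neq k$ let
\[
u_k=\E[X_k|\xi,X_j]=\E[X_k|s_kX_k+W_k],\qquad e_k=u_k-\E[X_k|\xi].
\]
The single-user estimates apply to $(u_k,W_k)$ at $s=s_k$, and $\E[e_k|\xi]=0$. We have $\chi/2=I(X_1;\xi|X_2)+I(X_2;\xi|X_1)-I(X;\xi)$. By (F1) and orthogonality,
\begin{equation}\label{pde}
\partial_{s_k}\chi=-\E|e_k|^2,\qquad
\partial_\tau\chi=2\E\ip{A\E[X_1|\xi]}{\E[X_2|\xi]}=2\mathcal{F}-2\E\ip{Ae_1}{e_2},
\end{equation}
where $\mathcal{F}=\E\ip{Au_1}{u_2}$. Moreover $\chi=0$ at $\tau=0$. Define $\varrho=\sigma^2+\sigma^3/\sqrt\zeta$ and
\[
p=q(X_2+AX_1)-q(X_2)-q(AX_1)=\ip{Q_2}{AK_1A^T}+\ip{K_2-Q_2}{AQ_1A^T}.
\]
We claim that for $s_1\in[\frac1{16},\frac14]$ and $s_2\in[\frac1{16},1-\frac\zeta4]$,
\begin{equation}\label{Fest}
|\mathcal{F}-\tau p|\lesssim\varrho\sqrt{g_0}\,\sqrt{J_2(s_2)+\delta}.
\end{equation}

Since $X_1$, $X_2$, and $W$ are independent, we may replace $u_k$ by $\E[u_k|W_k]$ in $\mathcal{F}$. Gaussian integration by parts and (F2) give $\E[u_k|W_k]=M_kW_k+r_k$, where $r_k$ is orthogonal to all polynomials in $W_k$ of degree at most one. Bessel's inequality and (\ref{lin}) give
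\[
s_k\|M_k-Q_k\|^2+\E|r_k|^2\lesssim J_k(s_k)+\delta .
\]
The canonical correlations of $W_1$ and $W_2$ are at most $16\sigma<1$. Expand in Hermite polynomials of the canonical coordinates. Terms of different degrees are uncorrelated, and terms of degree $i$ have correlation at most $(16\sigma)^i$. Hence
\[
|\mathcal{F}-\tau\ip{M_2}{AM_1A^T}|=|\E\ip{Ar_1}{r_2}|\lesssim\sigma^3\sqrt{\E|r_1|^2\,\E|r_2|^2}.
\]
Furthermore,
\[
\ip{M_2}{AM_1A^T}-p=\ip{M_2-Q_2}{A(M_1-Q_1)A^T}-\ip{Q_2}{A(\operatorname{Cov}u_1)A^T}-\ip{\operatorname{Cov}u_2}{AQ_1A^T}.
\]
The last two terms are $O(\sigma^2\delta)$ by (\ref{ubound}). These bounds and (\ref{cost}) prove (\ref{Fest}).

\textit{Controlling $e_1$}: First let $s_1,s_2\in[\frac18,\frac3{16}]$. Consider the two paths
\[
t\mapsto\big(s_1\pm\sigma(\tau-t),\ s_2\pm\sigma(\tau-t),\ t\big),\qquad0\leq t\leq\tau .
\]
Their first two coordinates stay in $[\frac1{16},\frac14]$. We have $2|\E\ip{Ae_1}{e_2}|\leq\sigma(\E|e_1|^2+\E|e_2|^2)$. By (\ref{pde}), the derivative of $\chi$ is thus at least $2\mathcal{F}$ along the path with plus signs, and at most $2\mathcal{F}$ along the other. With (\ref{cost}) and (\ref{Fest}), this gives
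\begin{equation}\label{low}
|\chi(s_1,s_2,\tau)-\tau^2p|\lesssim\omega:=\varrho g_0/\sqrt\zeta .
\end{equation}

We now pass to larger $s_2$. Raising $s_k$ amounts to adding an observation $\xi_k'$ of $X_k$ alone, with independent noise. By the chain rule,
\[
\chi(\tfrac18,s_2,\tau)-\chi(\tfrac3{16},s_2,\tau)=2I(\xi_1';X_2|\xi),
\]
where $\xi_1'$ has SNR $1/16$. This difference is nonincreasing in $s_2$, because
\[
I(\xi_1';X_2|\xi)=I(\xi_1';X_2,\xi_2'|\xi)\geq I(\xi_1';X_2|\xi,\xi_2').
\]
At $s_2=1/8$ it is $O(\omega)$ by (\ref{low}). Using (\ref{pde}), we conclude that
\begin{equation}\label{e1}
\int_{1/8}^{3/16}\E|e_1|^2\,ds_1\lesssim\omega\qquad\text{for all }s_2\geq\tfrac18,\ 0\leq\tau\leq1 .
\end{equation}

A direct bound suffices for $e_2$. Let $s_2\leq1$ and $V=\xi_2-W_2=s_2X_2+\tau AX_1$. By (\ref{apriori}),
\[
\E|Q_2V|^2\leq\eta\ip{Q_2}{K_V}\leq\eta\big[\|Q_2\|\|Q_V\|+\eta\tr(K_V-Q_V)\big]\lesssim\eta\Lambda .
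\]
Since $\E[X_2|\xi]$ is the best approximation of $u_2$ by a function of $\xi$, (\ref{lin}) gives
\begin{equation}\label{e2}
\E|e_2|^2\leq\E|u_2-Q_2\xi_2|^2\lesssim J_2(s_2)+\delta .
\end{equation}

\textit{Comparing benefit and cost}: Let $s\in\mathcal{I}$ and $Y^{(s)}=\sqrt s(X_2+AX_1)+Z$. Adding an observation of $X_1$ with SNR matrix $s_1I-sA^TA\succeq0$ turns $Y^{(s)}$ into $\xi$ with $s_2=\tau=s$. Hence
\[
D(\sqrt s(X_2+AX_1))-D(\sqrt sX_2)-D(\sqrt sAX_1)=2I(X_1;X_2|Y^{(s)})\geq\chi(s_1,s,s).
\]
Integrate (\ref{pde}) over $\tau\in[0,s]$ and average over $s_1\in[\frac18,\frac3{16}]$. By (\ref{Fest}), (\ref{e1}), (\ref{e2}), and the Cauchy-Schwarz inequality, the left side is at least $s^2p-O(\mathcal{R}(s))$, where
\[
\mathcal{R}(s)=(\varrho\sqrt{g_0}+\sigma\sqrt\omega)\sqrt{J_2(s)+\delta}.
\]
On passing from $D$ to $\Dt$ by (\ref{ref}), the term $s^2p$ cancels. Data processing and (\ref{Delta}) then give
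\begin{equation}\label{Y2}
\Dt(X_2+AX_1)\geq\Delta_2(s)+\Dt(\sqrt sAX_1)-O(\mathcal{R}(s)+\delta).
\end{equation}

Next take $V=\sqrt2AX_1$. Convexity gives $\Delta_V(\frac12)-\Delta_V(\frac s2)\leq(1-s)\Delta_V(1)$. Data processing and (\ref{Delta}) give
\[
\Delta_V(1)\leq\Delta_1(2\sigma^2)+O(\eta\Lambda)\leq2\sigma^2J_1(\tfrac14)+O(\eta\Lambda).
\]
By (\ref{Delta}) and (\ref{cost}), it follows that $\Dt(AX_1)-\Dt(\sqrt sAX_1)\lesssim\sigma^2g_0+\delta$. Together with (\ref{BX}) and (\ref{Y2}), this yields
\begin{equation}\label{final}
\Xi\geq g(s)-O(\mathcal{R}(s)+\sigma^2g_0+\delta)\qquad\text{for all }s\in\mathcal{I}.
\end{equation}

It remains to choose $s$. We have $g'=J_2$ and $\int_{\mathcal{I}}g'/g^2\leq1/g_0$. Some $s\in\mathcal{I}$ therefore satisfies $J_2(s)\leq4g(s)^2/(\zeta g_0)$. For this $s$, using $\delta\leq g_0\leq g(s)$,
\[
\mathcal{R}(s)\lesssim\bigg[\frac\varrho{\sqrt\zeta}+\frac\sigma{\sqrt\zeta}\Big(\frac\varrho{\sqrt\zeta}\Big)^{1/2}\bigg]g(s).
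\]
The hypothesis $\sigma^{5/2}\leq c_0\zeta$ gives $\varrho/\sqrt\zeta\leq2\sqrt{c_0\sigma}$ and $\sigma/\sqrt\zeta\leq\sqrt{c_0}\,\sigma^{-1/4}$. Thus $\mathcal{R}(s)+\sigma^2g_0\lesssim\sqrt{c_0}\,g(s)$. For a small enough absolute constant $c_0$, (\ref{final}) implies (\ref{goal}).
\end{proof}

\section{Gain of Joint Coding}\label{Sec_V}

Although the order of inseparability is unbounded, the rate lost by coding one state at a time has a sharp bound.

\begin{theorem}\label{T4}
Every finite-state UW IFC satisfies $C\leq\frac43C_1$ at all powers. The supremum of $C/C_1$ over these channels is $4/3$.
\end{theorem}

\begin{proof}
\textit{Upper bound}: Fix a code and condition on the state sequence. In a given channel use, let $u_k=|H_{k,k}|^2\E|X_k|^2$ and $v_k=1+|H_{j,k}|^2\E|X_k|^2$, where $j\neq k$. Then $1\leq v_k\leq1+u_k$. Define
\[
T_1=\frac{(u_1+v_2)(1+u_2)}{v_2},\qquad T_2=\frac{(u_2+v_1)(1+u_1)}{v_1},\qquad T_3=\Big(v_2+\frac{u_1}{v_1}\Big)\Big(v_1+\frac{u_2}{v_2}\Big).
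\]
For each $i$, the sum-rate is at most the average of $\log T_i$ over channel uses and state sequences, up to $o(1)$. These are the one-sided and genie bounds of \cite{Kra,ETW,SSEP}, and we recall their derivation.

Let $S_k=H_{j,k}X_k+Z_j$. Couple the noises so that $S_2$ is a degraded version of $H_{2,2}X_2+Z_2$. For the length-$n$ sequences,
\[
I(X_1;Y_1)+I(X_2;Y_2|X_1)=h(Y_1)-h(Z_1)+I(X_2;Y_2|S_2,X_1).
\]
With independent noises,
\[
I(X_1;Y_1,S_1)+I(X_2;Y_2,S_2)=h(Y_1|S_1)+h(Y_2|S_2)-h(Z_1)-h(Z_2).
\]
The chain rule and the conditional maximum entropy bound give $T_1$ from the first identity and $T_3$ from the second. The bound $T_2$ follows by symmetry.

Now put
\[
J=v_1v_2,\quad T=1+u_1+u_2,\quad U=\frac{(u_1+v_2)(u_2+v_1)}J,\quad V=\frac{(1+u_1)(1+u_2)}J .
\]
In this state and with these powers, treating interference as noise achieves $\log U$. Time division in the proportions $u_1:u_2$, at the same average powers, achieves $\log T$. So $C_1$ is at least the average of $\log W$, where $W=\max(T,U)$.

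We have $V\leq U\leq W$, $UJ\leq T^2$, and $VJ\leq(T+1)^2/4$. Therefore
\[
\sqrt{T_1T_2T_3}=\sqrt{UV(J+u_1)(J+u_2)}\leq\sqrt{UV}\Big(J+\frac{T-1}2\Big)\leq\frac{T(T+1)}2+\frac{W(T-1)}2\leq W^2 .
\]
Adding the three outer bounds gives $3C\leq4C_1$.

\textit{Tightness}: We mix two symmetric states, as is done for deterministic channels in \cite{MTU}. Let the direct gains be $1$ and let both powers be $P\to\infty$. Let both cross gains have squared magnitude $1/2$ with probability $1/3$, and $P^{-1/2}$ with probability $2/3$.

In the first state, $T_1\leq2(1+u_1+u_2)$. In the second, $T_3\leq\prod_k(1+\sqrt P+u_k/\sqrt P)$. The logarithms of these bounds are concave in the powers, and each user has average power at most $3P$ in either state. Hence $C_1\leq\log P+O(1)$.

For joint coding, apply \cite[Proposition 1]{SEP} with power $P$ in both states and private power fractions $0$ and $P^{-1/2}$. Its seven bounds constrain $R_1$, $R_2$, $R_1+R_2$ (three times), $2R_1+R_2$, and $R_1+2R_2$. Up to $O(1)$, their values in the two states are $\log P$ times
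\[
(1,1,1,1,2,2,2)\qquad\text{and}\qquad(1,1,\tfrac32,\tfrac32,1,2,2).
\]
The fading average is $(1,1,\frac43,\frac43,\frac43,2,2)$. Thus $R_1=R_2=\frac23\log P-O(1)$ is achievable, and $C/C_1\to4/3$.
\end{proof}

\section{Concluding Remarks}\label{Sec_VI}

With two single-antenna users and weak interference in every state, there is no bound on the number of fading states that must be coded together. The sum-capacity of the UW sub-class therefore has no general expression of the form (\ref{formula}), and it is not determined by the magnitudes of the gains. This contrasts with one-sided UW IFCs, which are separable \cite{SSEP}. Separable coding nevertheless attains three quarters of the sum-capacity of every finite-state UW IFC, and no larger fraction can be guaranteed.

In Theorem \ref{T2} the channel and the power depend on $L$, and the gap is small. We have not shown that a single fading law at a fixed power can have infinite order. It also remains open how fast the worst-case ratio $C/C_\ell$ approaches its limit as $\ell$ grows, and whether one-sided hybrid IFCs can have unbounded order.

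\end{document}
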